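# Equitable Projections of Gaussian Processes on Finite Spaces of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A heat or Matérn Gaussian process on the graphs with $n$ nodes can be averaged over isomorphism classes. Up to rescaling, the result is a process of the same kind on a quotient metagraph, but its kernel is at least as hard to compute as graph isomorphism. We ask which other equivalence relations this construction admits, and whether a coarser one could make it tractable. We show that the admissible relations are the equitable ones. For large $n$, we classify those that ignore node labels and distinguish a four-cycle from the empty graph: there are six for odd $n$ and nine for even $n$. Two of them only count edges. The others are isomorphism up to a group of switchings and complementations, and all of these inherit the hardness. In particular, isomorphism is the only label-independent equitable relation that tells connected graphs from disconnected ones. We also prove that every equitable relation finer than isomorphism comes from a group of node permutations, and that complementation is the only nontrivial symmetry of the weighted metagraph of isomorphism classes.

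## 1 Introduction

A Gaussian process prior for a function of a graph should usually ignore the labels of the nodes. Borovitskiy et al. (2023) obtain such priors geometrically. They join two graphs when these differ in one edge, take a heat or Matérn process on the resulting *metagraph*, and average it over isomorphism classes. They prove that the averaged process is governed by the Laplacian of the quotient metagraph. They also prove that evaluating its kernel solves the graph isomorphism problem.

The usual response to such hardness is to give up some resolution. Practical graph kernels identify graphs that share a spectrum, small subgraph counts or a Weisfeiler–Leman coloring. This seems compatible with the geometric construction, whose proof rests on a single property of isomorphism classes: they form an *equitable partition*. Hypercubes have a great many equitable partitions, including many that do not come from groups. This suggests a question.

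> Which notions of graph equivalence are equitable? Is there one that keeps more than the number of edges but less than the isomorphism class?

Equivalently, which graph invariants evolve as Markov chains when edges are flipped at random? We show that for large $n$ nothing lies strictly between the edge count and the isomorphism class. We obtain this from a classification under a much weaker hypothesis.

### 1.1 The Metagraph and Its Priors

Let $E$ be the set of the $d=\binom n2$ pairs of nodes. We identify an undirected graph without loops with a subset of $E$, or with a vector in $\mathcal V=\mathbb Z_2^E$. We write $|x|$ for its number of edges, and $\mathbf 0,\mathbf 1$ for the empty and complete graphs. Small graphs are padded with isolated nodes. Thus $P_3$ is a pair of adjacent edges, $2K_2$ is a pair of disjoint edges, and $C_4$ is a four-cycle.

The metagraph $\mathcal G$ is the hypercube on $\mathcal V$, with distance $|x+y|$, adjacency matrix $A$ and normalized Laplacian $\Delta=I-A/d$. The Walsh functions $w_F(x)=(-1)^{|F\cap x|}$ with $|F|=j$ span the eigenspace of $A$ with eigenvalue $d-2j$. We call this eigenspace *level $j$*.

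We consider priors $f\sim\mathrm{GP}(0,k)$ with covariance matrix $K=\Phi(\Delta)$, where $\Phi$ is positive, strictly decreasing and strictly convex on $[0,2]$. All heat and Matérn kernels have this form.

### 1.2 Equivalence Relations

For an equivalence relation $\sim$ on $\mathcal V$, let $\overline x$ be the class of $x$. Let $W_\sim$ be the algebra of real functions that are constant on classes. We say that $\sim$

- *determines* a function $h$ if $h\in W_\sim$;
- is *invariant* if isomorphic graphs are equivalent;
- is *equitable* if equivalent graphs have equally many $\mathcal G$-neighbors in each class, that is, if $AW_\sim\subseteq W_\sim$.

The orbits of any subgroup of $\mathrm{Aut}(\mathcal G)$ form an equitable partition. An example is the relation $\sim_H$ defined by a group $H\subseteq S_n$ of node permutations. Equitability is the same as lumpability of the random walk on $\mathcal G$ (Kemeny and Snell, 1960).

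Throughout, $n_0$ is a sufficiently large absolute constant. We make no attempt to optimize it, and our proofs give an enormous value.

### 1.3 Previous Work and Contribution

The quotient construction of Borovitskiy et al. (2023) was carried over to matchings by Eremeev et al. (2026). Both works start from a group. Work on equitable partitions of hypercubes has concentrated on partitions with few classes and on codes (Fon-Der-Flaass, 2007; Potapov, 2026). They also describe exact reductions of evolutionary algorithms (Wilson, 2026). To our knowledge, the isomorphism-invariant ones have not been classified.

The closest results concern groups. Klin (1970) studied the overgroups of $S_n$ acting on pairs; see the account of Chee and Kaski (2008). Thomas (1991) showed that the reducts of the countable random graph are governed by switching and complementation. Our list resembles his, but we assume no group, and much of the work lies in producing one. Algebras closed under a Laplacian are studied in the Euclidean setting by Mendes and Radeschi (2020).

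One might try to identify graphs one edge at a time, starting from $\mathbf 0$. This runs into the edge reconstruction conjecture. We avoid the conjecture by centering the counting argument of Lovász (1972) and Müller (1977) at a random graph.

*Our contributions* are as follows: (1) we show that equitability is necessary for the quotient construction; (2) we classify the invariant equitable relations with $C_4\not\sim\mathbf 0$; (3) we deduce that none of them escapes the hardness result unless it only counts edges; (4) we classify the equitable relations finer than isomorphism; and (5) we determine the symmetries of the metagraph of isomorphism classes.

## 2 Priors on General Spaces of Equivalence Classes

Let $\Pr$ be the orthogonal projector onto $W_\sim$, which averages over each class. The projected prior $\Pr f$ has covariance matrix $\Pr K\Pr$, whose entries we denote by $k_\sim(x,y)$.

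The quotient metagraph has the classes as vertices. Classes $C$ and $D$ are joined with weight $\sum_{x\in C,y\in D}A_{xy}$, with loops allowed. Let $\Delta_\sim$ be its symmetric normalized Laplacian.

**Proposition 1.** *The following are equivalent.*

1. *The relation $\sim$ is equitable.*
2. *For all $x,y$ we have $k_\sim(x,y)=|\overline x|^{-1/2}\,|\overline y|^{-1/2}\,\Phi(\Delta_\sim)_{\overline x\,\overline y}$.*
3. *The process $\Pr f$ has the law of $f$ conditioned to be constant on classes.*

*Proof.* That 1 implies 2 is the argument of Borovitskiy et al. (2023). The converse follows from the equality case of Jensen's inequality. See Appendix A. ∎

Thus equitability is exactly the condition under which averaging, conditioning and passing to the quotient give the same prior.

## 3 Relations Coarser than Isomorphism

### 3.1 The Classification

A *cut* is a complete bipartite graph $K_{a,n-a}$ on all $n$ nodes, with $a=0$ allowed. Adding a cut to a graph is known as Seidel switching. The cuts and their complements form a subspace $\mathcal S\subseteq\mathcal V$ of size $2^n$.

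**Theorem 2.** *Let $n\ge n_0$. The invariant equitable relations with $C_4\not\sim\mathbf 0$ are exactly the following.*

- *(a) $x\sim y$ if and only if $|x|=|y|$.*
- *(b) $x\sim y$ if and only if $|x|=|y|$ or $|x|=d-|y|$.*
- *(c) $x\sim y$ if and only if $\sigma(x)+y\in T$ for some $\sigma\in S_n$, where $T$ is a fixed $S_n$-invariant subspace of $\mathcal S$.*

*There are six such relations for odd $n$ and nine for even $n$.*

*Proof.* If $P_3\sim2K_2$, Theorem 4 below leads to (a) or (b). Otherwise, an analysis of the class of $\mathbf 0$ shows that Theorem 5 below applies, and this leads to (c). See Appendix C. ∎

Isomorphism is case (c) with $T=\{\mathbf 0\}$. The hypothesis $C_4\not\sim\mathbf 0$ holds automatically in most cases of interest. Call $h:\mathcal V\to\mathbb R$ a *monotone parameter* if it is isomorphism-invariant and never decreases when an edge is added.

**Corollary 3.** *Let $n\ge n_0$. An invariant equitable relation that determines a nonconstant monotone parameter is either equality of edge counts or isomorphism.*

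*Proof.* Let $h$ be the parameter. Let $\xi$ be a random graph containing each pair independently with probability $1/4$, and put $\tilde h(x)=\mathbb E\,h(x+\xi)$. The map $h\mapsto\tilde h$ multiplies level $j$ by $2^{-j}$, so it is a polynomial in $A$. Hence $\tilde h\in W_\sim$. For $e\notin x$ and $y=x+\xi$,
$$\tilde h(x+e)-\tilde h(x)=\tfrac12\,\mathbb E\,[h(y\cup e)-h(y\setminus e)].$$
This is positive, because a nonconstant invariant function depends on every pair. So $\mathbf 0$ is the unique minimizer of $\tilde h$ and is alone in its class. In Theorem 2, this leaves (a), and (c) with $T=\{\mathbf 0\}$. ∎

Taking $h(x)=|x|$ shows that no equitable relation lies strictly between the edge count and isomorphism. Other choices show that a single bit, such as connectivity or planarity, already forces an invariant equitable relation to be isomorphism.

The degree sequence, the spectrum and Weisfeiler–Leman equivalence of fixed dimension all determine more than the edge count. They are incomplete for large $n$; for the last, see Cai et al. (1992). So they are not equitable, and no further invariants can repair this without making them complete.

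We now state the two ingredients of Theorem 2.

**Theorem 4.** *Let $n\ge n_0$ and $2\le j\le d/2$. Let $\mathcal D$ be an isomorphism-closed family of graphs with $j+1$ edges. If every graph with $j$ edges lies in the same number $\lambda$ of members of $\mathcal D$, then $\mathcal D$ is empty or contains all graphs with $j+1$ edges.*

*Proof.* See Appendix C.1. ∎

Such families are called *graphical designs*. Finiteness theorems are known for fixed strength and block size (Betten et al., 1999; Chee, 2001) and for fixed $\lambda$ (Chee, 2026). We need a threshold that is uniform in both $j$ and $\lambda$.

For the second ingredient, define the *signed four-cycle count* $q$ and the group $\Gamma$ by
$$q=\sum_{Q\cong C_4}w_Q,\qquad \Gamma=\{x\mapsto\sigma(x)+t:\ \sigma\in S_n,\ t\in\mathcal S\}.$$

**Theorem 5.** *Let $n\ge n_0$, and let $\sim$ be any equitable relation that determines $q$. Let $G$ be the group of automorphisms of $\mathcal G$ that map every class to itself. Then $G\subseteq\Gamma$, and the classes are the orbits of $G$.*

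*Proof.* We show that the class of one random graph is an orbit, and then propagate this to all classes. See Appendix B. ∎

### 3.2 Kernel Computation

**Corollary 6.** *For each $n\ge n_0$, choose an invariant equitable relation with $C_4\not\sim\mathbf 0$ that separates some two graphs with equally many edges. Then graph isomorphism reduces in polynomial time to three exact evaluations of $k_\sim$.*

*Proof.* The relations are of type (c). Given two graphs $x,y$ of the same order, pad them so that $n\ge n_0$ and $|x|+|y|<n-1$. Nonzero elements of $\mathcal S$ have at least $n-1$ edges, so $x\sim y$ if and only if $x\cong y$.

We finish as Gärtner et al. (2003) and Borovitskiy et al. (2023) do. With $v=1_{\overline x}/|\overline x|-1_{\overline y}/|\overline y|$,
$$k_\sim(x,x)+k_\sim(y,y)-2k_\sim(x,y)=v^\top Kv.$$
Since $K$ is positive definite, this vanishes exactly when $x\sim y$. ∎

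## 4 Relations Finer than Isomorphism

Theorem 5 also shows that the relations $\sim_H$ are the only equitable ways to keep partial information about labels.

**Theorem 7.** *Let $n\ge n_0$. If $\sim$ is equitable and $x\sim y$ implies $x\cong y$, then $\sim$ equals $\sim_H$ for a subgroup $H\subseteq S_n$.*

*Proof.* The relation determines $q$, so its classes are the orbits of a group $G\subseteq\Gamma$. The class of $\mathbf 0$ is a singleton, so $G$ fixes $\mathbf 0$. Hence $G\subseteq S_n$. ∎

The same tools describe the symmetries of the weighted quotient metagraphs $\mathcal G_{/H}$ of these relations.

**Theorem 8.** *Let $n\ge n_0$ and let $H,H'$ be subgroups of $S_n$. Every weight-preserving isomorphism $\mathcal G_{/H}\to\mathcal G_{/H'}$ is induced by an automorphism of $\mathcal G$. The only nontrivial automorphism of $\mathcal G_{/S_n}$ is complementation.*

*Proof.* See Appendix B.3. ∎

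Fawcett (2016) proves such a lifting theorem for groups whose nonidentity elements move every point of the cube by distance at least five. Node permutations have fixed points, so that result does not apply here.

By Theorem 8, isotropy on the space of isomorphism classes means only invariance in law under complementation. On $\mathcal G$, isotropy forces the kernel to be a function of the Laplacian. On the quotient it is far too weak to do so.

## 5 Discussion and Conclusion

For large graphs, exact quotient geometry leaves no useful trade-off between resolution and cost. A prior that determines even one nonconstant monotone parameter either only counts edges or separates all isomorphism classes. This supports the search for approximations proposed by Borovitskiy et al. (2023).

Two cases remain open. First, we do not classify the relations with $C_4\sim\mathbf 0$. They exist: the parity of the edge count and the number of odd-degree nodes are examples. Corollary 3 shows that none of them determines a nonconstant monotone parameter.

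Second, we do not know the least valid $n_0$, although some threshold is necessary. For $n=8$, the group $\mathrm{Sp}_6(2)\supset S_8$ acts 2-transitively on the 28 pairs. It has more than $29$ orbits on graphs, by counting, so its orbit relation lies strictly between the edge count and isomorphism.

## Appendix A: Equitable Relations on the Hypercube

The projectors onto levels are polynomials in $A$. So are the distance-$r$ matrices, which act on each level as a scalar. This gives two standard facts about an equitable relation; for the first, see also Krotov (2014).

- **(F1)** If $X$ is a union of classes, the number of points of $X$ at distance $r$ from $x$ depends only on $r$ and $\overline x$.
- **(F2)** If $h\in W_\sim$, then the component of $h$ in each level lies in $W_\sim$.

### A.1 Proof of Proposition 1

Write matrices in blocks with respect to $W_\sim\oplus W_\sim^\perp$. In the orthonormal basis $1_C/\sqrt{|C|}$ of $W_\sim$, the block $\Delta_{11}$ equals $\Delta_\sim$. So statement 1 says $\Delta_{21}=0$, and statement 2 says $K_{11}=\Phi(\Delta_{11})$. Clearly 1 implies 2.

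Assume 2, and let $g\in W_\sim$ be a unit eigenvector of $\Delta_{11}$. Then $\langle g,\Phi(\Delta)g\rangle=\Phi(\langle g,\Delta g\rangle)$. By strict convexity, the spectral measure of $g$ with respect to $\Delta$ is a point mass. So $W_\sim$ is spanned by eigenvectors of $\Delta$, which gives 1.

The conditioned process has covariance $K_{11}-K_{12}K_{22}^{-1}K_{21}$, so 3 is equivalent to $K_{21}=0$. Since $\Phi$ is injective, $K$ and $\Delta$ are polynomials in each other. Thus $K_{21}=0$ is equivalent to 1. ∎

### A.2 Thin Points

The following bound is known (Frankl and Pach, 1983) and underlies Müller's theorem.

**Lemma A.1.** *Let $g$ be a nonzero real function on the $r$-subsets of $E$. Suppose that $\sum_{S\supset U}g(S)=0$ for every $U$ of size $r-1$. Then $g$ is positive on at least $2^{r-1}$ sets.*

*Proof.* Summing the hypothesis gives $\sum_{S\supseteq U}g(S)=0$ whenever $|U|<r$. Fix $S_0$ with $g(S_0)\ne0$. For each $U\subseteq S_0$, inclusion–exclusion gives
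$$\sum_{S:\,S\cap S_0=U}g(S)=(-1)^{r-|U|}g(S_0).$$
These $2^r$ sums have disjoint ranges, and half of them are positive. ∎

Let $\Sigma_r(z)$ and $B_r(z)$ be the sphere and the ball of radius $r$ about $z$.

**Definition.** A point $z$ is *thin up to radius $R$* for a partition if, for $2\le r\le R$, every class has fewer than $2^{r-1}$ points in $\Sigma_r(z)$. It is *thin* if this holds with $R=d$.

An *equitable coloring* is a map on $\mathcal V$ whose fibers form an equitable partition. Its *table* records, for colors $a$ and $b$, how many neighbors of color $b$ a point of color $a$ has.

**Lemma A.2.** *Let $c,c'$ be equitable colorings with the same table, and let $c(z)=c'(y)$. Suppose that $z$ is thin up to radius $R$ for $c$. Then some $\phi\in\mathrm{Aut}(\mathcal G)$ satisfies $\phi(z)=y$ and $c'\circ\phi=c$ on $B_R(z)$.*

*Proof.* Choose a permutation $\pi$ of $E$ with $c'(y+\pi(e))=c(z+e)$ for all $e$. Put $\phi(z+S)=y+\pi(S)$ and $c''=c'\circ\phi$. Then $c''$ has the same table as $c$ and agrees with it on $B_1(z)$.

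Suppose they agree on $B_{r-1}(z)$, where $2\le r\le R$. For a color $a$ and $|S|=r$, set
$$g(S)=1[c(z+S)=a]-1[c''(z+S)=a].$$
A point of $\Sigma_{r-1}(z)$ has equally many neighbors of color $a$ under both colorings, and the colorings agree on $\Sigma_{r-2}(z)$. So $g$ satisfies the summation condition of Lemma A.1. By thinness it is positive on fewer than $2^{r-1}$ sets, hence $g=0$. Induction on $r$ finishes the proof. ∎

**Lemma A.3.** *Let $\sim$ be equitable, and let a group $G\subseteq\mathrm{Aut}(\mathcal G)$ map every class to itself. Suppose that $\overline z=Gz$, that $z$ is thin for the orbits of $G$, and that no two neighbors of $z$ are equivalent. Then every class is an orbit of $G$.*

*Proof.* Otherwise, choose a class $C$ that is not an orbit and whose distance $r\ge1$ from $z$ is minimal. By (F1), all points of $C$ have the same distance from $Gz$. This distance is $r$, because $G$ preserves $C$. So every orbit in $C$ meets $\Sigma_r(z)$. The hypothesis on neighbors then gives $r\ge2$.

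Take distinct orbits $O,O'\subset C$ and put $h=1_O/|O|-1_{O'}/|O'|$. Since $h\perp W_\sim$, also $Ah\perp W_\sim$. The function $Ah$ is $G$-invariant, so it vanishes on every class that is an orbit. In particular, it vanishes on $\Sigma_{r-1}(z)$.

Also, $h$ vanishes on $\Sigma_{r-2}(z)$. Thus Lemma A.1 applies to $S\mapsto h(z+S)$, and $O$ has at least $2^{r-1}$ points in $\Sigma_r(z)$. This contradicts thinness. ∎

## Appendix B: Relations That Determine the Signed Four-Cycle Count

From now on $n$ is large. We use two classical facts.

**Result.** *Every automorphism of $\mathcal G$ has the form $x\mapsto\pi(x)+t$, with $\pi$ a permutation of $E$. For $n\ge5$, a permutation of $E$ that preserves the relation of sharing a node is induced by a node permutation (Whitney, 1932).*

**Lemma B.1.** *A graph lies in $\mathcal S$ if and only if it meets every four-cycle in an even number of edges. An automorphism $\phi$ of $\mathcal G$ satisfies $q\circ\phi=q$ if and only if $\phi\in\Gamma$.*

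*Proof.* Cuts and $\mathbf 1$ meet every four-cycle evenly. Conversely, let $t$ do so. After adding a cut, we may assume that node $1$ is isolated. The cycle $1uvw$ then gives $t_{uv}=t_{vw}$. So $t$ is empty or complete on the other nodes, and in both cases $t\in\mathcal S$.

It follows that $\Gamma$ preserves $q$. If $x\mapsto\pi(x)+t$ preserves $q$, then comparing Walsh coefficients shows that $\pi$ permutes the four-cycles and that $t\in\mathcal S$. Two pairs lie in $n-3$ common four-cycles if they share a node, and in two otherwise. Whitney's theorem gives $\pi\in S_n$. ∎

### B.1 Two Properties of a Random Graph

The first property is a quantitative form of the asymmetry of random graphs, in the spirit of Erdős and Rényi (1963).

**Lemma B.2.** *With probability $1-o(1)$, a uniformly random $z\in\mathcal V$ is thin for the orbits of $\Gamma$.*

*Proof.* Let $\gamma(x)=\sigma(x)+t$, where $\sigma$ moves $s$ nodes. We first show that, with probability $1-o(1)$, all $\gamma\ne\mathrm{id}$ satisfy
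$$|\gamma z+z|>n/20,\qquad\text{and}\qquad|\gamma z+z|>sn/20\ \text{ if } s\ge40.\tag{1}$$

The permutation $\sigma$ moves at least $s(n-2)/2$ pairs. On a cycle of $L\ge2$ pairs, any $L-1$ coordinates of $\gamma z+z$ are independent fair bits, and different cycles are independent. This gives at least $s(n-2)/4\ge sn/5$ independent fair bits. By Hoeffding's inequality,
$$\mathbb P(|\gamma z+z|\le sn/20)\le e^{-sn/40}.$$
There are three cases.

- For $s\ge40$, take a union bound over the at most $n^s2^n$ elements $\gamma$. We have $\sum_{s\ge40}n^s2^ne^{-sn/40}=o(1)$.
- Suppose $2\le s<40$ and $t$ has no edge between fixed nodes. Then $t$ is a cut with all fixed nodes on one side. There are $O(n^{40})$ such $\gamma$, so a union bound works again.
- For the remaining $\gamma\ne\mathrm{id}$, the graph $\gamma z+z$ agrees on the fixed nodes with a nonempty cut or complement of a cut. It therefore has at least $n-40$ edges.

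Now assume (1). If $x$ and $\gamma x$ both lie in $\Sigma_r(z)$, then $|\gamma z+z|\le2r$. It suffices to show that, for each $r\ge2$, fewer than $2^{r-1}$ elements $\gamma$ satisfy this inequality. For $r\le n/40$, only the identity does.

Let $r>n/40$. By (1) we have $s\le40+40r/n$, which leaves at most $2n^{40+40r/n}\le2^{r/4}$ choices of $\sigma$. For a given $\sigma$, any two admissible $t$ differ by an element of $\mathcal S$ with at most $4r$ edges. If $r\le4n$, this element is a cut with a side of at most $32$ nodes, leaving at most $2n^{32}\le2^{r/4}$ choices. If $r>4n$, there are at most $|\mathcal S|=2^n\le2^{r/4}$ choices. The total is at most $2^{r/2}<2^{r-1}$. ∎

Let $W_q$ be the smallest $A$-invariant algebra of functions that contains $1$ and $q$. Write $x\sim_qy$ if no function in $W_q$ separates $x$ from $y$. A unital algebra of functions on a finite set contains the indicators of the classes it defines. So $W_q=W_{\sim_q}$, and $\sim_q$ is equitable.

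**Lemma B.3.** *With probability $1-o(1)$, a uniformly random $z$ has no two $\sim_q$-equivalent points in $B_4(z)$.*

*Proof.* We construct seventy functions in $W_q$ and show that they separate the ball even modulo a suitable prime.

*The functions.* Put $f_4=q$, and let $f_{\ell+2}$ be the component of $qf_\ell$ in level $\ell+2$. By (F2), $f_\ell\in W_q$. By induction, $f_\ell$ is an integer combination of functions $w_F$, where $F$ has $\ell$ edges and all its degrees are even.

All $\ell$-cycles have the same coefficient $a_\ell$ in $f_\ell$. Let $C$ be an $(\ell+2)$-cycle and $Q$ a four-cycle. Then $|C+Q|=\ell$ exactly when $Q$ contains three consecutive edges of $C$, and in that case $C+Q$ is an $\ell$-cycle. Hence $a_4=1$ and $a_{\ell+2}=(\ell+2)a_\ell$. We use $\ell=4,6,\dots,142$.

*Reduction to an exponential sum.* There are at most $n^{16}$ pairs of points in $B_4(z)$. Each has the form $x,x+R$, with $x$ uniform and $R$ a fixed graph with $1\le|R|\le8$. Put $g_\ell(x)=f_\ell(x)-f_\ell(x+R)$. Thus $g_\ell$ is twice the sum of those terms of $f_\ell$ for which $|F\cap R|$ is odd.

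Choose a prime $p\in[n^{1/4},2n^{1/4}]$ and write $e_p(u)=e^{2\pi iu/p}$. Fourier inversion on $\mathbb Z_p^{70}$ gives
$$\mathbb P(g_\ell(x)=0\text{ for all }\ell)\le p^{-70}+\max_{\theta\ne0}\Big|\mathbb E\,e_p\Big(\sum_\ell\theta_\ell g_\ell(x)\Big)\Big|.$$
Since $p^{-70}=o(n^{-16})$, it suffices to bound the maximum by $e^{-c\sqrt n}$ for an absolute constant $c>0$.

*Isolating the leading terms.* Fix $\theta\ne0$ and put $g=\sum\theta_\ell g_\ell$. Let $\ell$ now be the largest index with $\theta_\ell\ne0$, and put $m=\ell-1$. Fix an edge $uv\in R$. Choose $N=\lfloor n/150\rfloor$ paths of length $m$ from $u$ to $v$ whose inner nodes are all distinct and lie on no edge of $R$. Let $Y_{ij}=(-1)^{x_e}$, where $e$ is the $j$th edge of path $i$. Condition on all other coordinates of $x$.

Every $F$ occurring in $g$ has at most $\ell$ edges, at least one of them in $R$. So it contains at most $m$ path edges. Suppose it contains exactly $m$. Since inner nodes have even degree in $F$, these edges form one whole path. The remaining edge must then be $uv$. Therefore
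$$g=b\sum_{i=1}^N\prod_{j=1}^mY_{ij}+(\text{terms of degree less than } m\text{ in }Y),$$
where $b=\pm2\theta_\ell a_\ell$. As $p>142$, we have $b\not\equiv0\pmod p$.

*Bounding the sum.* Group the variables into the $m$ blocks $(Y_{ij})_{i\le N}$, and let $Y'$ be an independent copy of $Y$. For $\omega\in\{0,1\}^m$, let $Y^\omega$ take block $j$ from $Y'$ if $\omega_j=1$, and from $Y$ otherwise. Applying Cauchy–Schwarz once per block, as in Babai et al. (1992), gives
$$|\mathbb E\,e_p(g)|^{2^m}\le\mathbb E\,e_p\Big(\sum_\omega(-1)^{|\omega|}g(Y^\omega)\Big)=\mathbb E\,e_p\Big(b\sum_i\prod_j(Y_{ij}-Y'_{ij})\Big).$$
The equality holds because each term of lower degree misses a block and so cancels.

The $N$ products are independent and symmetric. Each equals $\pm2^m$ with total probability $2^{-m}$ and is zero otherwise. The right-hand side is therefore
$$\big(1-2^{-m}(1-\cos(2\pi b2^m/p))\big)^N\le\exp(-8\cdot2^{-m}N/p^2).$$
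Since $m\le141$ and $p^2\le4\sqrt n$, this gives the required bound, uniformly in the conditioning. ∎

### B.2 Proof of Theorem 5

Fix a graph $z$ with the properties in Lemmas B.2 and B.3.

We first identify $\sim_q$. The $\Gamma$-invariant functions form an $A$-invariant algebra containing $q$, so $\Gamma$ maps every $\sim_q$-class to itself.

Let $y\sim_qz$. By Lemma B.3, $z$ is thin up to radius $4$ for $\sim_q$. Lemma A.2 gives an automorphism $\phi$ with $\phi(z)=y$ and $q\circ\phi=q$ on $B_4(z)$. The difference $q\circ\phi-q$ is a multilinear polynomial of degree at most $4$ in the bits of $x+z$. If it were nonzero, an inclusion-minimal monomial would give a point of $B_4(z)$ where it does not vanish. Hence $q\circ\phi=q$ everywhere, and $\phi\in\Gamma$ by Lemma B.1.

So the $\sim_q$-class of $z$ is $\Gamma z$. By Lemma A.3, all $\sim_q$-classes are orbits of $\Gamma$.

Now let $\sim$ and $G$ be as in the theorem. Lemma B.1 gives $G\subseteq\Gamma$. Since $W_q\subseteq W_\sim$, the relation $\sim$ refines $\sim_q$. Thus $z$ is thin for $\sim$, and its neighbors are pairwise inequivalent. Lemma A.2 with $R=d$ gives $\overline z=Gz$, and Lemma A.3 finishes the proof. ∎

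### B.3 Proof of Theorem 8

Let $\alpha$ be the isomorphism. The weighted degree of a class $C$ is $d|C|$, so $\alpha$ preserves class sizes and hence neighbor counts. The colorings $c(x)=\alpha(Hx)$ and $c'(x)=H'x$ therefore have the same table. Lemma B.2 provides a thin point for $c$. Lemma A.2 then gives $\phi\in\mathrm{Aut}(\mathcal G)$ with $\alpha(Hx)=H'\phi(x)$ for all $x$.

Let $H=H'=S_n$. The only singleton classes are $\{\mathbf 0\}$ and $\{\mathbf 1\}$. After composing with complementation if necessary, $\phi$ fixes $\mathbf 0$ and so is a permutation of $E$. The classes of $P_3$ and $2K_2$ have different sizes, so $\phi$ preserves both. By Whitney's theorem $\phi\in S_n$, and it induces the identity. ∎

## Appendix C: Invariant Relations

### C.1 Proof of Theorem 4

For every graph $x$ with $j$ edges, the non-edges $e$ with $x+e\in\mathcal D$ form a union of orbits of the automorphism group of $x$. So $\lambda$ is a sum of sizes of such orbits. Replacing $\mathcal D$ by the complementary family if necessary, we may assume that one chosen orbit of one chosen graph is not counted. We show that then $\lambda=0$.

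**Case $j=2$.** The orbits of $P_3$ have sizes $1$, $n-3$, $2(n-3)$ and $\binom{n-3}2$. Assume the last is not counted, so that $\lambda\le3n-8$ and $\lambda\ne4$. The orbits of $2K_2$ have sizes $4$, $4(n-4)$ and $\binom{n-4}2$. Hence $\lambda=0$.

**Case $3\le j\le n/10$.** The $j$-cycle has $j(j-3)/2$ chords and two further orbits, of sizes $j(n-j)$ and $\binom{n-j}2$. Assume the last is not counted. Then $\lambda<jn$, and either $\lambda\le j(j-3)/2$ or $\lambda\ge j(n-j)$. In particular, $\lambda\ne2j(j-1)$.

The matching with $j$ edges has orbits of sizes $2j(j-1)$, $2j(n-2j)$ and $\binom{n-2j}2$. The last two exceed $jn$. Hence $\lambda=0$.

**Case $n/10<j\le d/2$.** We first find a graph with $j$ edges in which one orbit contains all but $O(n^{7/4})$ non-edges.

If $j\le2n^{3/2}$, place all edges on $O(n^{3/4})$ nodes. Otherwise, write $d-j=\binom a2+b$ with $0\le b<a$. Then $(n-a)n\ge j$, so $n-a>2\sqrt n$ and $\binom{n-a}2\ge b$. Take as non-edges a clique on $a$ nodes together with $b$ pairs among the other nodes. In both cases, assuming that the large orbit is not counted gives $\lambda=O(n^{7/4})$.

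Next we build a graph with $j$ edges whose orbits are all larger than this. Put $m=\lceil n^{0.9}\rceil$. Start with a budget of $R=j-m$ edges and spend it on disjoint cliques as follows.

1. If $R\ge\binom m2$, add the largest clique within the budget. It has between $m$ and $n/\sqrt2+1$ nodes, and leaves $R<n$. In either case we now have $R<\binom m2$.
2. While $R\ge n/20$, put $a=\lfloor R/m\rfloor$, so that $3\le a\le m/2$, and add $\lceil m/a\rceil$ copies of $K_a$. This uses between $m$ and $2m$ nodes, and between $R/4$ and $R$ edges. So there are $O(\log n)$ rounds.
3. Add a matching with $R+m$ edges.

The graph has exactly $j$ edges and uses at most $(1/\sqrt2+1/10+o(1))n$ nodes. So it fits, and at least $m$ nodes remain isolated.

Every component is a clique, and the components of each occurring size cover at least $m$ nodes. The orbit of a non-edge is determined by the sizes of the two components it joins. Each orbit therefore has size at least $m^2/4>\lambda$. Hence $\lambda=0$. ∎

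### C.2 The Class of the Empty Graph

In this subsection, $\sim$ is invariant and equitable, $C_4\not\sim\mathbf 0$, and $P_3\not\sim2K_2$. Let $Z$ be the class of $\mathbf 0$, and call its elements *words*.

**Lemma C.1.** *Either $Z\subseteq\{\mathbf 0,\mathbf 1\}$, or $Z$ is a subset of $\mathcal S$ that is closed under adding any copy of $K_{2,n-2}$.*

*Proof.* Assume $Z\ne\{\mathbf 0\}$, and let $\delta$ be the least number of edges in a nonzero word. By (F1), the number of words at distance $r$ from a given word equals the number of words with $r$ edges.

For a word $x$, let $\partial(u,v)$ be the number of nodes other than $u,v$ that are adjacent to exactly one of $u,v$. Transposing $u$ and $v$ gives a word that differs from $x$ by the complete bipartite graph between $\{u,v\}$ and these nodes. Hence
$$\text{some word has exactly } 2\partial(u,v)\text{ edges}.\tag{2}$$
If $u$ is isolated, then $\partial(u,v)=\deg v$. So in a word with an isolated node, all positive degrees are at least $\delta/2$.

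*Step 1: $\delta\ge n/2$.* Otherwise a word with $\delta$ edges has an isolated node. Its degrees sum to $2\delta$, so it has at most four non-isolated nodes. The degree bound leaves $K_2,P_3,2K_2,K_3,C_4$ and $K_4$. The four-cycle is excluded by hypothesis, and we exclude the others in turn. Note that all neighbors of a word are equivalent to $K_2$.

- If $K_2\in Z$, then $P_3\sim K_2\sim2K_2$, a contradiction.
- If $P_3\in Z$, then $K_3\sim K_2$, and $K_2$ has exactly $2n-3$ neighbors in $Z$. The neighbors of $K_3$ fall into isomorphism types with multiplicities $3$, $3(n-3)$ and $\binom{n-3}2$. No subcollection of these sums to $2n-3$.
- If $2K_2\in Z$, then $3K_2\sim K_2$, and $K_2$ has exactly $2(n-2)$ neighbors equivalent to $P_3$. The multiplicities for $3K_2$ are $3$, $12$, $6(n-6)$ and $\binom{n-6}2$. No subcollection of these sums to $2(n-2)$.
- Suppose $\delta=3$ and $K_3\in Z$. Two triangles sharing an edge are at distance $4$, so some word has four edges. Its positive degrees are at least $2$, so it is $C_4$, a contradiction.
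- Suppose $\delta=6$ and $K_4\in Z$. A word with eight edges would have positive degrees at least $3$, so it would be $K_5$ minus two disjoint edges. That graph has a pair with $\partial=1$, contrary to (2). So no word has eight edges. Two copies of $K_4$ sharing exactly two nodes are at distance $10$, so some word has ten edges. By (2), its positive degrees are at least $3$ and differ from $4$. They must then be $5,3,3,3,3,3$. The node of degree $5$ and a node of degree $3$ have $\partial=2$, again contrary to (2).

*Step 2: a word $x$ with $0<|x|\le2(n-2)$ is $K_{1,n-1}$ or $K_{2,n-2}$.* Let $L$ be the set of nodes of degree less than $n/8$. The number $a$ of other nodes is at most $32$. For $u,v\in L$ we have $2\partial(u,v)<n/2\le\delta$, so $\partial(u,v)=0$ by (2).

Thus every node $w$ is adjacent to all or none of $L\setminus\{w\}$. Considering degrees, it is none for $w\in L$ and all for $w\notin L$. So $x$ contains $K_{a,n-a}$ and has no edge inside $L$. The bound on $|x|$ forces $a\in\{1,2\}$ and $x=K_{a,n-a}$.

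*Step 3: $Z\subseteq\mathcal S$.* Let $x$ be any word. By (2) and Step 2, each $\partial(u,v)$ equals $0$, $(n-1)/2$ or $n-2$. Write $u\approx v$ if $u=v$ or $\partial(u,v)\in\{0,n-2\}$. For $u\ne v$, this says that $x_{ua}+x_{va}\in\mathbb Z_2$ does not depend on $a\notin\{u,v\}$.

This is an equivalence relation on nodes. Indeed, let $u,v,w$ be distinct, with constants $\alpha$ for $u,v$ and $\beta$ for $v,w$. Then $x_{ua}+x_{wa}=\alpha+\beta$ for $a\notin\{u,v,w\}$, and also
$$x_{uv}+x_{wv}=(x_{uw}+x_{vw})+(x_{vu}+x_{wu})=\alpha+\beta.$$

Suppose $x\notin\mathcal S$. By Lemma B.1, $x$ meets some four-cycle in an odd number of edges. The two diagonals of this cycle are disjoint pairs of inequivalent nodes. So every $\approx$-class has at most $n-2$ nodes, and there are at least $2(n-2)$ inequivalent pairs.

Transposing such a pair changes $x$ by a copy of $K_{2,(n-1)/2}$ whose small side is that pair. We obtain at least $2(n-2)$ distinct words at distance $n-1$ from $x$. But by Step 2, at most $n$ words have $n-1$ edges. This is a contradiction.

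*Step 4: closure.* Suppose $Z\not\subseteq\{\mathbf 0,\mathbf 1\}$. Then some word is a nontrivial cut or its complement. Transposing two nodes on opposite sides changes it by a copy of $K_{2,n-2}$. By Step 2 and invariance, all $\binom n2$ copies of $K_{2,n-2}$ are words.

So every word has $\binom n2$ words at distance $2(n-2)$. The differences lie in $\mathcal S$, whose only elements of this size are the copies of $K_{2,n-2}$. Hence all these copies occur as differences. ∎

**Lemma C.2.** *The relation $\sim$ determines $q$.*

*Proof.* Consider first the second alternative of Lemma C.1. The coefficient of $w_F$ in $1_Z$ is $2^{-d}\sum_{x\in Z}w_F(x)$. It vanishes unless $F$ meets every $K_{2,n-2}$ evenly, that is, unless all degrees of $F$ have the same parity. For $|F|=4$ this means that $F$ is a four-cycle. In that case the coefficient is $2^{-d}|Z|$, because $Z\subseteq\mathcal S$. So the level-4 component of $1_Z$ is a positive multiple of $q$, and (F2) applies.

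Now let $Z\subseteq\{\mathbf 0,\mathbf 1\}$. By (F1), $\sim$ determines the distance $\rho(x)$ from $x$ to $Z$. For each of the subgraph types $F\in\{\mathbf 0,K_2,P_3,2K_2,P_4,C_4\}$ of a four-cycle, put
$$X_F=\{F'+t:\ F'\cong F,\ t\in Z\}.$$
Each $X_F$ is a union of classes, for the following reasons.

- $X_{\mathbf 0}$ and $X_{K_2}$ are the sets $\{\rho=0\}$ and $\{\rho=1\}$.
- The class of $P_3$ lies in $\{\rho=2\}$ and contains no $2K_2$. If $\mathbf 1\in Z$, then by (F1) this class has equally many points at distance $2$ from $\mathbf 1$ and from $\mathbf 0$. As $P_3$ and $2K_2$ have different numbers of copies, the class is $X_{P_3}$. The rest of $\{\rho=2\}$ is $X_{2K_2}$.
- $X_{P_4}$ consists of the points with $\rho=3$ and exactly two neighbors in $X_{P_3}$.
- $X_{C_4}$ consists of the points with $\rho=4$ and four neighbors in $X_{P_4}$.

Let $N_F(x)$ be the number of points of $X_F$ at distance $\rho(x)-|F|$ from $x$. By (F1), $N_F\in W_\sim$. The point $F'+t$ is at this distance exactly when $t$ is a nearest word to $x$ and $F'\subseteq x+t$. Hence
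$$N_F(x)=\sum_{t\in Z:\ |x+t|=\rho(x)}\mathrm{sub}(F,x+t),$$
where $\mathrm{sub}(F,y)$ counts the copies of $F$ in $y$ as edge sets.

Expanding $w_Q(y)=\prod_{e\in Q}(1-2y_e)$ gives $q=\sum_F\beta_F\,\mathrm{sub}(F,\cdot)$ for some constants $\beta_F$. Since $q(x+t)=q(x)$ for $t\in Z$, we obtain $\sum_F\beta_FN_F=N_{\mathbf 0}\,q$. As $N_{\mathbf 0}\ge1$, it follows that $q\in W_\sim$. ∎

### C.3 Proof of Theorem 2

Let $\sim$ be invariant and equitable, with $C_4\not\sim\mathbf 0$. Let $Z$ be the class of $\mathbf 0$, and write $\mathcal V_j$ for the set of graphs with $j$ edges.

**Suppose $P_3\sim2K_2$.** Then each of $\mathcal V_0,\mathcal V_1,\mathcal V_2$ lies within one class. Assume that each of $\mathcal V_0,\dots,\mathcal V_j$ does, where $2\le j\le d/2$, and let $C$ be a class. All graphs in $\mathcal V_j$ have equally many neighbors in $C$, and equally many in $C\cap\mathcal V_{j-1}$. So Theorem 4 applies to $C\cap\mathcal V_{j+1}$, and $\mathcal V_{j+1}$ lies within one class.

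By (F1) with $r=d$, equivalent graphs have equivalent complements. Hence every $\mathcal V_j$ lies within one class.

If $Z$ contained $\mathcal V_j$ for some $0<j<d$, it would contain two points at distance $2$. By (F1) it would then contain $\mathcal V_2$, hence two points at distance $4$, and hence $\mathcal V_4$. This contradicts $C_4\not\sim\mathbf 0$. So $Z$ is $\{\mathbf 0\}$ or $\{\mathbf 0,\mathbf 1\}$.

The relation determines the distance to $Z$, which gives (a) in the first case. In the second case, (F1) applied to $\mathbf 0\sim\mathbf 1$ also shows that $\mathcal V_j$ and $\mathcal V_{d-j}$ lie in the same class. This gives (b).

**Suppose $P_3\not\sim2K_2$.** By Lemma C.2 and Theorem 5, the classes are the orbits of a group $G$ with $S_n\subseteq G\subseteq\Gamma$. The translations in $G$ form an $S_n$-invariant subspace $T\subseteq\mathcal S$. The group $G$ consists of the maps $x\mapsto\sigma(x)+t$ with $t\in T$. This is (c).

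**The converse and the count.** Each listed relation is the orbit relation of a subgroup of $\mathrm{Aut}(\mathcal G)$ containing $S_n$, and each separates $C_4$ from $\mathbf 0$. They are distinct: only (a) and (b) identify $P_3$ with $2K_2$, and in (c) the class of $\mathbf 0$ is $T$.

Let $\mathcal S_0$ be the span of the copies of $K_{2,n-2}$, which consists of the cuts with a side of even size. By the transposition used in Step 4 of Lemma C.1, every invariant $T$ other than $\{\mathbf 0\}$ and $\{\mathbf 0,\mathbf 1\}$ contains $\mathcal S_0$. The same transposition argument shows that $S_n$ acts trivially on $\mathcal S/\mathcal S_0$.

This quotient is $\mathbb Z_2$ for odd $n$ and $\mathbb Z_2^2$ for even $n$, with two and five subspaces respectively. So there are four or seven choices of $T$. Together with (a) and (b), this gives six or nine relations. ∎
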